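# Convergence order versus broadcast size in over-redundant cooperative manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robots that manipulate a common load in the sampled kinematic model of Rossi, Tognon, Carli, Franchi and Schenato, with smooth kinematics and near a nonsingular target. Each robot knows its own coordinates and the $m_L$ coordinates of the load. It also receives $b$ broadcast numbers that depend continuously on the whole state. We ask for the largest order $\nu$ such that one sampling period reduces every error of size $r$ to $O(r^\nu)$. Order three is always attained with $b=0$. Order $2s+3$ is attained with $(s+1)m_L$ numbers, whatever the number of robots, and with $sm_L$ numbers if the grasps are firm, that is, if each robot's configuration locally determines that of the load. For firm grasps and inputs that tend to zero at the target, we prove that the optimal worst-case order is exactly $2\lfloor b/m_L\rfloor+3$. For firm grasps and small inputs, we also find the worst-case number of bits up to an additive constant. Finally, with $b=0$ and small inputs, order three cannot be exceeded on a four-drone cable system in which any three drones form a nonsingular system.

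## I. INTRODUCTION

Heavy loads are often carried by more robots than their motion requires. The robots then cannot follow arbitrary velocity commands, because the load mixes their inputs. When commands are refreshed only at the sampling instants of a wireless link, each robot must choose its input for a whole period without knowing how the others will deflect it. It is natural to ask how much must be communicated to compensate for this effect.

Rossi et al. [1] derived a kinematic model for such over-redundant systems, extending the treatment of square systems in [2], and analyzed two sampled controllers. The off-line controller is sparse: each robot uses only its own coordinates and those of the load. It converges exponentially. The on-line controller computes a gain from the whole state, and with equal gains on all coordinates it converges quadratically. The later work [3] obtains exponential rates for trajectory tracking in square systems. We know of no earlier limit on the order attainable by arbitrary controllers with these information patterns.

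Related questions have been studied in other models. Control communication complexity [4], [5] measures the information that two agents need in order to realize a finite table of targets. For certain linear problems with identical agents, local feedback and one broadcast average are optimal [6]. Lower bounds on the number of real-valued messages in distributed computation were proved by Abelson [7] for smooth protocols.

The on-line controller of [1] is a sparse law supplemented by one broadcast scalar, the gain. In this work we allow any message of a given size and ask how far the convergence can be improved. All results concern the kinematic model near a nonsingular target. The lower bounds concern the worst error after one period, under a bound on the inputs.

First, we show that an elementary sparse law already converges cubically. Under a curvature condition, which we verify for cable-suspended loads, no sparse law with small inputs does better, even a discontinuous one.

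Second, we show that each broadcast moment of the planned load velocity gains two orders. For firm grasps, $b$ numbers give order $2\lfloor b/m_L\rfloor+3$. Other grasps need at most $m_L$ more numbers.

Finally, for every $b$ we construct a polynomial system with firm grasps on which this order cannot be exceeded, whatever continuous message is sent and however it is decoded. The same systems show that, for firm grasps, reducing the error from $r$ to $r^{2s+3}$ takes $m_Ls(s+1)\log_2(1/r)+O(1)$ bits in the worst case.

Three classical ideas enter the proofs. The gain of two orders per moment is the mechanism of Galerkin superconvergence [8]. The use of the Borsuk–Ulam theorem against continuous encoders comes from nonlinear approximation [9]. The count of bits parallels the metric entropy of analytic functions [10]. The additional difficulty here is that redundant robots have spare inputs, which they might use to hide their effect on one another.

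Section II states the model and the problem. Section III treats sparse feedback, and Section IV constructs the broadcast controllers. Section V proves the matching lower bounds. Section VI discusses what remains open.

## II. MODELING AND PROBLEM FORMULATION

### A. Kinematic model

The configuration is $q=(q_1,\dots,q_N,q_L)\in\mathbb R^m$, where $q_L\in\mathbb R^{m_L}$ describes the load. The position of robot $i$ is

$$p_i=h_i(q_i,q_L).$$

We write $p=h(q)\in\mathbb R^n$ and $A(q)=\partial h/\partial q$. The system is over-redundant if $n>m$. The model of [1] is

$$\dot q=A(q)^\dagger u, \tag{1}$$

where the vector $u=(u_1,\dots,u_N)$ of commanded velocities is constant on each sampling period. Thus $\dot p$ is the orthogonal projection of $u$ onto the range of $A(q)$.

**Assumption 1.** The map $h$ is $C^\infty$ near the target $q^r$, and $A(q^r)$ has full column rank.

This assumption holds throughout. After translating coordinates and rescaling $u$, we may take $q^r=0$, $h(0)=0$ and sampling period $1$. Let $\Phi(q,u)$ be the state after one period. It is smooth near $(0,0)$.

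Set $A_i=\partial h_i/\partial q_i$, $B_i=\partial h_i/\partial q_L$ and $P_i=I-A_iA_i^\dagger$. A bar denotes the value at the target. Equation (1) is equivalent to $A^\top(u-\dot p)=0$, that is, to

$$\dot q_i=A_i^\dagger(u_i-B_i\dot q_L),\qquad \sum_{i=1}^N B_i^\top P_i(u_i-B_i\dot q_L)=0. \tag{2}$$

We say that the grasps are *firm* if every matrix $[\bar A_i\ \bar B_i]$ has full column rank. Then each $p_i$ locally determines $(q_i,q_L)$, as for an arm that holds the load rigidly.

### B. Problem formulation

We consider controllers of the form

$$u_i=\kappa_i\big(q_i,q_L,\beta(q)\big),\qquad i=1,\dots,N,$$

where $q$ is the sampled state and $\beta(q)$ is a message sent to all robots. The message is computed from the whole state, and only its size is counted. The maps $\kappa_i$ are arbitrary unless stated otherwise.

The controller *uses $b$ numbers* if $\beta$ is a continuous map into $\mathbb R^b$. Without continuity, one number could encode the whole state. The case $b=0$ is the *sparse* architecture of [1]. The controller *uses $\log_2M$ bits* if $\beta$ is any map with $M$ values.

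Let $\|\cdot\|$ be the maximum norm and $\mathcal B_r=\{q:\|q\|\le r\}$. The error of a controller is

$$\varepsilon(r)=\sup_{q\in\mathcal B_r}\|\Phi(q,u(q))\|.$$

The controller *attains order $\nu$* if $\varepsilon(r)=O(r^\nu)$ as $r\to0$. Order two is the quadratic convergence considered in [1].

A controller is *$\eta$-bounded on $\mathcal B_r$* if $\|u(q)\|_2\le\eta$ there. Our lower bounds assume this for a fixed $\eta>0$, and they allow the controller to depend on $r$. In particular they cover every controller with $u(q)\to0$ as $q\to0$. They also cover controllers that keep a small internal force at the target.

## III. FEEDBACK CONTROLLER: SPARSE INFORMATION

Consider the sparse law

$$u_i=-h_i(q_i,q_L), \tag{3}$$

which points each robot at its target position. It is a sampled form of the usual position feedback, recalled for instance in [3]. For square systems it reaches the target in one period. To describe its error in general, let $H$ be the second derivative of $h$ at $0$ and let $Q=I-\bar A\bar A^\dagger$.

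**Proposition 1.** *Law (3) attains order three. More precisely, $\Phi(q,-h(q))=\Gamma(q)+O(\|q\|^4)$, where the cubic map $\Gamma$ is defined by*

$$e^\top\bar A^\top\bar A\,\Gamma(q)=\tfrac1{12}H[q,e]^\top Q\,H[q,q]\quad\text{for all }e\in\mathbb R^m. \tag{4}$$

*Proof.* Put $r=\|q\|$ and $\tau=1-t$. The trajectory satisfies $q(t)=\tau q+O(r^2)$. Hence $A(q(t))=\bar A+\tau H[q,\cdot]+O(r^2)$ and

$$u=-A(q(t))\,q+(\tau-\tfrac12)H[q,q]+O(r^3).$$

The vector $f=u-\dot p$ is the component of $u$ orthogonal to the range of $A(q(t))$. Therefore

$$f(t)=(\tau-\tfrac12)\,QH[q,q]+O(r^3).$$

It follows that $h(q(1))=-\int_0^1f\,dt=O(r^3)$, so $h(q(1))=\bar Aq(1)+O(r^6)$. Since $A(q(t))^\top f=0$,

$$
\begin{aligned}
(\bar Ae)^\top h(q(1))&=\int_0^1\big((A(q(t))-\bar A)e\big)^\top f\,dt\\
&=H[q,e]^\top QH[q,q]\int_0^1\tau(\tau-\tfrac12)\,dt+O(r^4).
\end{aligned}
$$

The last integral equals $1/12$. ∎

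The next theorem shows that a term of $\Gamma$ which couples two robots cannot be cancelled by sparse feedback.

**Theorem 1.** *Suppose that $[\bar A_i\ \bar B_i]$ has full row rank for two robots, say $i=1,2$. Let $e_1,e_2\in\mathbb R^m$ be unit vectors supported on $q_1$ and $q_2$ respectively, put $a_i=H[e_i,e_i]$, and suppose that*

$$a_1^\top Qa_2\ne0. \tag{5}$$

*Then there are $c,\eta,r_0>0$ such that, for $r\le r_0$, every sparse controller that is $\eta$-bounded on $\mathcal B_r$ has $\varepsilon(r)\ge cr^3$.*

*Proof.* Let $E(u)$ be the state that the input $u$ steers to the origin, so that $\Phi(E(u),u)=0$. The map $E$ is smooth near $0$ and $E'(0)=-\bar A^\dagger$. Since $\Phi(q,0)=q$,

$$\Phi(q,u)=\big(I+O(\|u\|)\big)\big(q-E(u)\big). \tag{6}$$

Take $r\le\eta$ with $\eta$ small. Choose $C_0$ so that law (3) has error at most $C_0r^3$. It suffices to treat controllers with $\varepsilon=\varepsilon(r)\le C_0r^3$. The implied constants below do not depend on $r$, $\eta$ or the controller. By (6), $E(u(q))=q+O(\varepsilon)$ on $\mathcal B_r$.

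Consider the six states $xe_1+ye_2$ with $x\in\{0,\pm r\}$ and $y\in\{0,r\}$. Let $u^0=u(0)$. By sparsity, setting $x=\pm r$ adds to $u^0$ a vector $\alpha_\pm$ supported on $u_1$. Setting $y=r$ adds a vector $\gamma$ supported on $u_2$. Neither increment depends on the other robot's state.

The rank hypothesis makes $\bar A^\dagger$ injective on each of these two blocks. Since $E'=-\bar A^\dagger+O(\eta)$, we obtain $\alpha_\pm,\gamma=O(r)$ and

$$\bar A^\dagger\alpha_\pm=\mp re_1+O(\eta r),\qquad \bar A^\dagger\gamma=-re_2+O(\eta r). \tag{7}$$

Define

$$\Delta(v)=E(v+\alpha_+)+E(v+\alpha_-)-2E(v).$$

Both $\Delta(u^0)$ and $\Delta(u^0+\gamma)$ are $O(\varepsilon)$. Put $\alpha=(\alpha_+-\alpha_-)/2$ and $\hat\alpha=\alpha_++\alpha_-$. From $\Delta(u^0)=E'(u^0)\hat\alpha+O(r^2)$ we get $\hat\alpha=O(r^2)$. Taylor's formula now gives

$$\Delta(v)=E'(v)\hat\alpha+E''(v)[\alpha,\alpha]+O(r^4),$$

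and in particular

$$\bar A^\dagger\hat\alpha=E''(0)[\alpha,\alpha]+O(\eta r^2). \tag{8}$$

By (7), (8) and injectivity on the blocks, the vectors $\alpha/r$, $\gamma/r$ and $\hat\alpha/r^2$ lie within $O(\eta)$ of vectors that depend only on $h,e_1,e_2$. Consequently

$$
\begin{aligned}
\Delta(u^0+\gamma)-\Delta(u^0)&=E''(u^0)[\gamma,\hat\alpha]+E'''(u^0)[\gamma,\alpha,\alpha]+O(r^4)\\
&=r^3\big(V+O(\eta)\big),
\end{aligned} \tag{9}
$$

where $V$ is the same vector for all the controllers considered.

We compute $V$ from law (3). For this law we may take $\eta=O(r)$, and $E(u(q))=q-\Gamma(q)+O(r^4)$. The star structure gives $H[e_1,e_2]=0$, so (4) yields

$$e_2^\top\bar A^\top\bar A\,\Gamma(xe_1+ye_2)=\tfrac1{12}\big(x^2y\,a_2^\top Qa_1+y^3a_2^\top Qa_2\big).$$

Letting $r\to0$ in (9), we find $e_2^\top\bar A^\top\bar AV=-\frac16a_2^\top Qa_1\neq0$.

Now fix $\eta$ so small that the term $O(\eta)$ in (9) has norm at most $\|V\|/2$. The left side of (9) is $O(\varepsilon)$, so $\varepsilon\ge cr^3$. ∎

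We apply this to a rigid load carried by point robots $p_i\in\mathbb R^3$ through taut cables. Relative to the load, a robot with one cable moves on a sphere, and a robot with two cables moves on a circle.

**Corollary 1.** *Under Assumption 1, the conclusion of Theorem 1 holds for such a system in each of the following cases:*

1. *there are at least seven robots;*
2. *there are four robots with two cables each, as in the example of [1], and every three of them have an invertible Jacobian at the target.*

*In both cases the optimal order of sparse controllers with small inputs is exactly three.*

*Proof.* The load can translate, so every $\bar B_i$ has rank three. Choose any unit vector $e_i$ supported on $q_i$. The vector $a_i=H[e_i,e_i]$ is supported on block $i$, and we identify it with that block when convenient. Spheres and circles have nonzero normal curvature, so $\bar P_ia_i\ne0$. It remains to find a pair of robots satisfying (5).

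In case 1, put $\bar P=\operatorname{diag}(\bar P_i)$ and let $\bar B$ stack the $\bar B_i$. The matrix $G=\bar B^\top\bar P\bar B$ is positive definite by Assumption 1, and $Q=\bar P-\bar P\bar BG^{-1}\bar B^\top\bar P$. For $i\neq j$ this gives

$$a_i^\top Qa_j=-\omega_i^\top G^{-1}\omega_j,\qquad\omega_i=\bar B_i^\top\bar P_ia_i\in\mathbb R^6\setminus\{0\}.$$

Seven nonzero vectors in $\mathbb R^6$ cannot be pairwise orthogonal for the inner product $G^{-1}$.

In case 2, $Q$ has rank $12-10=2$. Suppose that $Qa_i=0$, so that $a_i=\bar A\zeta$ for some $\zeta$. The rows of the other three robots force $\zeta_L=0$. Then $a_i=\bar A_i\zeta_i$, which contradicts $\bar P_ia_i\ne0$. Hence the $Qa_i$ are four nonzero vectors in a plane, and two of them are not orthogonal. ∎

## IV. FEEDBACK CONTROLLER: BROADCAST MOMENTS

By (2), the other robots affect robot $i$ only through the load velocity. We therefore plan an exact motion and broadcast a few Legendre coefficients of that velocity. To count bits, define

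$$g(\nu)=\sum_{k\ge1}\max\{\nu-2k-1,\,0\},\qquad\text{so that}\quad g(2s+3)=s(s+1).$$

**Theorem 2.** *Under Assumption 1, the following statements hold.*

1. *For each integer $s\ge1$, some controller with smooth $\beta,\kappa_i$ and $u=O(\|q\|)$ attains order $2s+3$. It uses $sm_L$ numbers if the grasps are firm, and $(s+1)m_L$ numbers in general.*
2. *Fix $\nu>3$. For each small $r$, some controller has $u=O(r)$ on $\mathcal B_r$ and $\varepsilon(r)\le r^\nu$. It uses at most $m_Lg(\nu)\log_2(1/r)+O(1)$ bits if the grasps are firm. In general the same holds with $g(\nu)+\nu-3$ in place of $g(\nu)$.*

*The implied constants depend on the system and on $s$ or $\nu$.*

### A. Construction of the controller

*The local problem.* Given a presumed load velocity $\sigma:[0,1]\to\mathbb R^{m_L}$, robot $i$ can integrate

$$\dot q_i=A_i^\dagger(u_i-B_i\sigma),\qquad \dot q_L=\sigma,\qquad \dot J_i=B_i^\top P_i(u_i-B_i\sigma) \tag{10}$$

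from its measured $(q_i,q_L)$ and $J_i(0)=0$. If $\sigma$ is the true load velocity, then by (2) these equations reproduce the true motion and $\sum_iJ_i\equiv0$. We seek inputs of the form

$$u_i=-h_i(q_i,q_L)+\bar A_i\zeta_i+\bar B_i\mu_i, \tag{11}$$

with $h_i$ evaluated at the sampled state.

In the general case all $\mu_i$ equal one broadcast vector $\mu$, and robot $i$ solves $q_i(1)=0$ for $\zeta_i$. When all data are zero, the Jacobian of this equation is the identity.

For firm grasps, robot $i$ solves $q_i(1)=0$ and $J_i(1)=0$ for $(\zeta_i,\mu_i)$. When all data are zero, the Jacobian is

$$\begin{bmatrix}I&\bar A_i^\dagger\bar B_i\\0&\bar B_i^\top\bar P_i\bar B_i\end{bmatrix},$$

which is invertible by firmness.

Let $\sigma$ range over small polynomials of degree at most $s$. In both cases the implicit function theorem gives a unique small solution, smooth in the data. Moreover, the distance from any small trial value to this solution is at most a constant times the residual of the trial value.

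*The exact plan.* We claim that there is a smooth input $u^*(q)=O(\|q\|)$ of the form (11) which gives $\Phi(q,u^*)=0$ and solves every local problem for its own load velocity.

In the general case, the Jacobian of $\Phi$ with respect to $(\zeta_1,\dots,\zeta_N,\mu)$ is the identity at the origin. This proves the claim, and Proposition 1 gives $\mu^*=O(\|q\|^3)$.

For firm grasps we solve $\Phi=0$ and $J_1(1)=\dots=J_{N-1}(1)=0$ along the true motion. Then $J_N(1)=0$ follows. There are as many equations as unknowns $(\zeta_i,\mu_i)$, so it suffices to show that the linearization at the origin is injective.

A vector in its kernel gives inputs $u_i=\bar A_i\zeta_i+\bar B_i\mu_i$ with $\bar A^\top u=0$. The linearized load velocity then vanishes, so $\bar B_i^\top\bar P_iu_i=0$ for $i<N$. The relation $\bar A^\top u=0$ says that $\bar A_i^\top u_i=0$ and $\sum_i\bar B_i^\top u_i=0$. Hence $\bar P_iu_i=u_i$, and $\bar B_i^\top u_i=0$ for all $i$. Thus $u_i$ both lies in the range of $[\bar A_i\ \bar B_i]$ and is orthogonal to it. So $u_i=0$, and firmness gives $(\zeta_i,\mu_i)=0$. This proves the claim.

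*The message.* Let $q^*(t)$ be the planned motion and $\sigma^*=\dot q_L^*$. Let $\mathcal L_k$ be the orthonormal Legendre polynomials on $[0,1]$, and put

$$c_k=\int_0^1\sigma^*\mathcal L_k\,dt\in\mathbb R^{m_L}.$$

Every robot already knows $c_0=-q_L$. The message is $(c_1,\dots,c_s)$, together with $\mu^*$ in the general case. Each robot solves its local problem for $\tilde\sigma=\sum_{k=0}^sc_k\mathcal L_k$ and applies the resulting input (11).

### B. Proof of Theorem 2

All estimates are uniform for $q\in\mathcal B_r$. Call a function of $t\in[0,1]$ *slow* if its $k$-th derivative is $O(r^k)$ for every $k\ge0$. Products and smooth functions of slow functions are slow. By Taylor's formula, a slow function is within $O(r^k)$ of a polynomial of degree less than $k$.

Since $u^*=O(r)$, repeated differentiation of (1) shows that $q^*$ and $\sigma^*/r$ are slow. For fixed $s$, the Legendre projection is bounded in the supremum norm and preserves polynomials of degree at most $s$. Therefore

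$$c_k=O(r^{k+1}),\qquad\sup_t\|\tilde\sigma-\sigma^*\|=O(r^{s+2}). \tag{12}$$

Write (10) as $\dot\chi=F_0(\chi)u_i+F_1(\chi)\sigma$, where $\chi=(q_i,q_L,J_i)$. The matrices $F_0,F_1$ depend only on $(q_i,q_L)$. Keep $u_i=u_i^*$ and replace $\sigma^*$ by $\sigma^*+\Delta\sigma$. The variational equation and Gronwall's inequality give

$$\chi(1)-\chi^*(1)=\int_0^1\Theta\,\Delta\sigma\,dt+O\Big(\sup_t\|\Delta\sigma\|^2\Big). \tag{13}$$

Here $\Theta=\Psi F_1(\chi^*)$, where $\dot\Psi=-\Psi\Omega$, $\Psi(1)=I$, and $\Omega=\partial_\chi(F_0u_i^*+F_1\sigma^*)$ along $\chi^*$. The function $\Omega/r$ is slow. By induction on the order of the derivative, $\Psi$ is slow, and hence so is $\Theta$.

*Statement 1.* The perturbation $\Delta\sigma=\tilde\sigma-\sigma^*$ is orthogonal to all polynomials of degree at most $s$, and $\Theta$ is within $O(r^{s+1})$ of such a polynomial. By (12) and (13),

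$$\chi(1)-\chi^*(1)=O(r^{s+1}r^{s+2})+O(r^{2s+4})=O(r^{2s+3}).$$

Thus the planned unknowns solve the local problem for $\tilde\sigma$ with residual $O(r^{2s+3})$. It follows that $u-u^*=O(r^{2s+3})$, and so $\Phi(q,u)=O(r^{2s+3})$.

*Statement 2.* Choose $s$ with $2s+3>\nu$, and put $\epsilon=\vartheta r^\nu$ for a constant $\vartheta\in(0,1)$. For $1\le k\le s$, round each entry of $c_k$ toward zero to a multiple of $\epsilon r^{-k}$. By (12), each entry takes at most $1+Cr^{2k+1}/\epsilon$ values. The total number of bits is therefore at most $m_Lg(\nu)\log_2(1/r)+O(1)$.

The rounding error of $c_k$ is at most $\min\{\epsilon r^{-k},Cr^{k+1}\}$, so its square is $O(\epsilon r)$. Also $\int_0^1\Theta\mathcal L_k\,dt=O(r^k)$. Hence rounding adds $O(\epsilon)$ to the bound obtained from (13).

In the general case we also round $\mu^*=O(r^3)$ to multiples of $\epsilon$. This costs at most $m_L(\nu-3)\log_2(1/r)+O(1)$ bits and adds $O(\epsilon)$ to the residual.

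The final error is at most $C(\vartheta r^\nu+r^{2s+3})$, with $C$ independent of $\vartheta$. It is at most $r^\nu$ if first $\vartheta$ and then $r$ are small. ∎

**Remark 1 (Behavior between samples).** Under law (3) and the controllers of statement 1, $q(t)=(1-t)q+O(t\|q\|^2)$ for $0\le t\le1$. Near the target, the error between samples therefore never exceeds the last sampled error, in any fixed norm. This includes the weighted norms of [1]. Note also that the fully centralized input $u^*$ reaches the target exactly in one period.

## V. LOWER BOUNDS

### A. A family of polynomial systems

Fix $D\ge1$. Take a scalar load coordinate $\ell$ and $2D$ scalar joints $x_1,\dots,x_D,y_1,\dots,y_D$. Each joint belongs to one robot. A robot owns either only $x$-joints, and is called a *sender*, or only $y$-joints, and is called a *receiver*. Let $q_i$ collect the joints of robot $i$, and set

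$$p_i=\big(q_i,\ \ell+\phi_i(q_i)\big),\qquad \phi_i=\sum_{\theta\text{ owned by }i}\frac{\theta^{k+1}}{k+1}, \tag{14}$$

where $k$ is the index of the joint $\theta\in\{x_k,y_k\}$. We use two instances.

- In the *two-arm system*, one robot owns all the $x_k$ and another owns all the $y_k$. For general $m_L$ we take the product of $m_L$ copies, operated by the same two robots. The copies evolve independently under (1).
- In the *planar team*, $m_L=1$ and each joint has its own robot. There are $N=2D$ robots, each with $p_i\in\mathbb R^2$.

Both systems are over-redundant, everywhere nonsingular, and have firm grasps.

**Theorem 3.** *For each $D$ and $m_L$ there are $c,C,\eta,r_0>0$ such that the following statements hold for $r\le r_0$ and every controller that is $\eta$-bounded on $\mathcal B_r$.*

1. *On the two-arm system, if the controller uses $b<Dm_L$ numbers, then*
$$\varepsilon(r)\ge c\,r^{2\lfloor b/m_L\rfloor+3}.$$
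2. *On the two-arm system, if $3<\nu\le2D+3$ and $\varepsilon(r)\le r^\nu$, then a finite message must have at least $m_Lg(\nu)\log_2(1/r)-C$ bits.*
3. *On the planar team, if the controller uses $b<D$ numbers and each $\kappa_i$ is $(\eta/r)$-Lipschitz in $q_i$, then $\varepsilon(r)\ge cr^{2b+3}$.*
4. *On the planar team, if the controller uses $b<D/2$ numbers and the $\kappa_i$ are arbitrary, then $\varepsilon(r)\ge cr^{3b+3}$.*

Any fixed Lipschitz constant satisfies the condition in statement 3 when $r$ is small. The size of $\eta$ is only a normalization: multiplying $h$ by $U/\eta$ gives a system for which the theorem holds with any prescribed input bound $U$.

Proposition 1 and Theorems 2 and 3 together give the main result.

**Corollary 2.** *Consider the over-redundant systems that satisfy Assumption 1 and have firm grasps and $m_L$ load coordinates. The largest order attainable on every such system, by controllers that use $b$ numbers and whose inputs tend to zero at the target, is exactly*

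$$2\lfloor b/m_L\rfloor+3.$$

### B. Comparison of two motions

Consider one copy of (14), with any assignment of the joints to senders and receivers. Let $v_\theta$ be the input component corresponding to joint $\theta$, and let $w_i$ be the last component of $u_i$. The equations $A^\top(u-\dot p)=0$ read

$$\dot\theta=v_\theta+\lambda_i\theta^k,\qquad\lambda_i=w_i-\dot\ell-\dot\phi_i,\qquad\sum_i\lambda_i=0, \tag{15}$$

where in the first equation $i$ is the owner of $\theta$.

Fix $\mathcal K\subseteq\{1,\dots,D\}$ with $d\ge1$ elements. We use the initial states

$$\ell=0,\qquad y_k=r,\qquad x_k=\xi_k\in[r/2,r],\qquad\text{with }\xi_k=r\text{ for }k\notin\mathcal K. \tag{16}$$

We compare two motions, and write $\delta$ for the difference between the two values of any quantity. With $i(k)$ the owner of $x_k$, set

$$S=\max_kr^k|\delta\xi_k|,\qquad W=\max_kr^{2k}|\delta w_{i(k)}|,\qquad Y=\max_{1\le j\le d}r^{-j}|\delta y_j(1)|.$$

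The next lemma says that a change in the senders' state appears in the receivers' final state. The term $W$ measures how much of it the spare inputs can hide.

**Lemma 1.** *There are $\eta_0,C>0$, depending only on $D$, with the following property. Let $0<r\le\eta\le\eta_0$ and $\varepsilon\le r^2$. Consider two motions that start from states (16), have constant inputs with $\|u\|_2\le\eta$, and end in $\mathcal B_\varepsilon$. If every receiver applies the same input in both, then*

$$S+\Big|\sum_i\delta w_i\Big|\le C(\varepsilon+W+Y). \tag{17}$$

*Proof.* All constants depend only on $D$. We take $\eta_0$ small enough to absorb terms that carry a factor $C\eta$. Put $\tau=1-t$.

*Step 1: each motion is nearly straight.* If $\dot\theta=v+\psi(t)$ with $v$ constant, then

$$\dot\theta(t)=\theta(1)-\theta(0)+\psi(t)-\int_0^1\psi. \tag{18}$$

Both $\dot p$ and $u-\dot p$ have Euclidean norm at most $\eta$. Hence $|\lambda_i|\le\eta$, and $|\theta|\le r+\eta\le1$ for every joint. Integrating (18) with $\psi=\lambda_i\theta^k$ gives $\sup|\theta|\le r+2\eta\sup|\theta|$, so $|\theta|\le2r$. Since $\varepsilon\le\eta r$, it follows that

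$$\theta(t)=\tau\theta(0)+O(\eta r),\qquad\dot\theta(t)=-\theta(0)+O(\eta r). \tag{19}$$

Define

$$\Lambda=\sup_t|\delta\dot\ell|,\qquad Z_x=\max_k\sup_t\,r^k\big(|\delta x_k|+|\delta\dot x_k|\big),$$

and define $Z_y$ in the same way. Since $\dot\phi_i=\sum\theta^k\dot\theta$, estimate (19) gives $|\delta\dot\phi_i|\le CZ_x$ for senders and $|\delta\dot\phi_i|\le CZ_y$ for receivers. Moreover,

$$\delta(\lambda_i\theta^k)=\theta^k\delta\lambda_i+O(\eta|\delta\theta|), \tag{20}$$

where $\theta$ on the right is taken from the first motion.

*Step 2: the receivers record moments of the load velocity.* A receiver has the same input and initial state in both motions, and $\delta\lambda_i=-\delta\dot\ell+O(Z_y)$. By (15), (20) and Gronwall's inequality,

$$|\delta y_k|+|\delta\dot y_k|\le Cr^k(\Lambda+Z_y).$$

Multiplying by $r^k$ and absorbing gives $Z_y\le Cr^2\Lambda$. Substituting back and using (19), we get

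$$\delta\dot y_k=-r^k\tau^k\,\delta\dot\ell+O(\eta r^k\Lambda).$$

We integrate this relation for $1\le k\le d$. Together with $\int_0^1\delta\dot\ell\,dt=\delta\ell(1)$, it gives

$$\Big|\int_0^1\tau^j\,\delta\dot\ell\,dt\Big|\le C(Y+\varepsilon+\eta\Lambda),\qquad j=0,\dots,d. \tag{21}$$

*Step 3: the senders contribute a polynomial.* For a sender, $|\delta\lambda_i|\le|\delta w_i|+\Lambda+CZ_x$. By (20) and $r^{2k}\le\eta$,

$$r^k|\delta(\lambda_{i(k)}x_k^k)|\le C(W+\eta\Lambda+\eta Z_x).$$

Apply (18) to $\delta x_k$. This eliminates the unknown change of $v_{x_k}$ and yields

$$r^k\delta\dot x_k=-r^k\delta\xi_k+O(\varepsilon+W+\eta\Lambda+\eta Z_x).$$

Integrating and absorbing gives $Z_x\le C(S+\varepsilon+W+\eta\Lambda)$. With

$$R=\varepsilon+W+\eta(S+\Lambda),$$

we conclude that

$$\delta(x_k,\dot x_k)=(\tau,-1)\,\delta\xi_k+O(r^{-k}R). \tag{22}$$

Apply the integral mean value formula to $F(x,\dot x)=x^k\dot x$ along two segments. The first joins the two actual values of $(x_k,\dot x_k)$. The second joins the two values of $(\tau\xi_k,-\xi_k)$. By (19), the gradients of $F$ at corresponding points are $O(r^k)$ and differ by $O(\eta r^k)$. Using (22), we obtain

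$$\delta(x_k^k\dot x_k)=-\tau^k\,\delta(\xi_k^{k+1})+O(R).$$

By (15), $N\dot\ell=\sum_i(w_i-\dot\phi_i)$. The receivers contribute $O(Z_y)=O(R)$ to the difference of this identity. Hence

$$N\,\delta\dot\ell=\pi(\tau)+O(R),\qquad\pi(\tau)=\sum_i\delta w_i+\sum_{k\in\mathcal K}\delta(\xi_k^{k+1})\,\tau^k. \tag{23}$$

*Step 4: the moments determine the polynomial.* Let $|\pi|$ be the largest absolute value of a coefficient of $\pi$. Since $\xi_k\ge r/2$, the left side of (17) is at most $C|\pi|$. By (23), $\Lambda\le C(|\pi|+R)$. Substituting these bounds in the definition of $R$ and absorbing gives

$$R\le C(\varepsilon+W+\eta|\pi|).$$

The moments $\int_0^1\tau^j\pi\,dt$ for $0\le j\le d$ are obtained from the coefficients of $\pi$ by the matrix

$$\Big[\frac1{j+k+1}\Big]_{0\le j\le d,\ k\in\{0\}\cup\mathcal K}.$$

This is a square Cauchy matrix, so it is invertible. By (21) and (23),

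$$|\pi|\le C(Y+R)\le C(Y+\varepsilon+W+\eta|\pi|).$$

Absorbing the last term proves (17). ∎

### C. Proof of Theorem 3

Take $r_0\le\eta\le\eta_0$. In statement 2 put $\varepsilon=r^\nu$. In the other statements put $\varepsilon=\varepsilon(r)$, and assume $\varepsilon\le r^2$, since otherwise there is nothing to prove. Choose $d$ and $\mathcal K$ as follows.

| Statement | $d$ | $\mathcal K$ |
|---|---|---|
| 1 | $\lfloor b/m_L\rfloor+1$ | $\{1,\dots,d\}$ |
| 2 | largest integer with $2d+1<\nu$ | $\{1,\dots,d\}$ |
| 3 | $b+1$ | $\{1,\dots,d\}$ |
| 4 | $b+1$ | $\{d,\dots,2d-1\}$ |

The hypotheses ensure that $\mathcal K\subseteq\{1,\dots,D\}$.

Take two states that have the form (16) in every copy and produce the same message. The receivers apply the same inputs in both, so Lemma 1 applies to every copy. We first remove $W$ from (17).

- On the two-arm system there is one sender, so $W\le r^2|\sum_i\delta w_i|$.
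- In statement 3, $|\delta w_{i(k)}|\le(\eta/r)|\delta\xi_k|$, so $W\le\eta S$.

In these cases, for small $\eta$, every copy satisfies

$$S\le C_1(\varepsilon+Y). \tag{24}$$

*Statements 1 and 3.* The free parameters $\xi_k$ of all copies fill the cube $[r/2,r]^{dm_L}$, and $dm_L>b$. By the Borsuk–Ulam theorem (see the Appendix), two opposite points of its boundary produce the same message. They differ by $r/2$ in some coordinate, so $S\ge r^{d+1}/2$ in some copy. On the other hand, $Y\le2\varepsilon r^{-d}$. By (24), $\varepsilon\ge cr^{2d+1}$, as claimed.

*Statement 4.* Choose opposite points in the same way. Now $S\ge r^{2d}/2$. A sender whose joint has index outside $\mathcal K$ applies the same input in both motions. Hence $W\le2\eta r^{2d}\le4\eta S$, and (24) holds again. It gives $\varepsilon\ge cr^{3d}$.

*Statement 2.* In each copy, and for each $k\le d$, let $\xi_k$ range over a grid in $[r/2,r]$ with spacing $3C_1\varepsilon r^{-k}$. The product grid can be chosen with at least

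$$\prod_{k=1}^d\Big(\frac{r^{k+1}}{6C_1\varepsilon}\Big)^{m_L}$$

points. If two distinct grid points produce the same message, then $S\ge3C_1\varepsilon$ in some copy. By (24), that copy has $|\delta y_j(1)|\ge2\varepsilon r^j$ for some $j\le d$.

Each $y_j(1)$ lies in $[-\varepsilon,\varepsilon]$, which is covered by at most $2r^{-j}$ half-open intervals of length $2\varepsilon r^j$. One message therefore serves at most $\prod_{j=1}^d(2r^{-j})^{m_L}$ grid points. The number of messages is at least

$$\prod_{k=1}^d\Big(\frac{r^{2k+1-\nu}}{12C_1}\Big)^{m_L}=(12C_1)^{-dm_L}\,r^{-m_Lg(\nu)}.$$

Taking logarithms completes the proof. ∎

## VI. CONCLUSIONS

Near a nonsingular target, the exponential rate of [1] for sparse feedback improves to cubic convergence, and the quadratic rate for centralized feedback improves to exact arrival in one period. Between these architectures, for firm grasps and small inputs, every $m_L$ broadcast numbers gain exactly two orders in the worst case. The limitation is caused by over-redundancy, since law (3) is exact for square systems.

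Two gaps remain. Without firm grasps, our results place the worst-case order between $\max\{3,\,2\lfloor b/m_L\rfloor+1\}$ and $2\lfloor b/m_L\rfloor+3$. For large planar teams with arbitrary maps $\kappa_i$, they place it between $2b+3$ and $3b+3$.

The lower bounds concern the worst error after one period. They do not exclude faster convergence over several periods by controllers that learn from the motion of the load. The effects of inertia and measurement noise also lie outside model (1).

## APPENDIX: THE BORSUK–ULAM THEOREM

**Theorem 4** (see [11])**.** *If $k>b$, every continuous map from the unit sphere of $\mathbb R^k$ to $\mathbb R^b$ takes the same value at some pair of antipodal points.*

By radial projection, the same holds on the boundary of a $k$-dimensional cube, for points opposite with respect to its center.
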